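\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\K}{\mathcal K}
\newcommand{\N}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\dist}{\operatorname{dist}}

\title{On the Exact Asymptotic Complexity of\\ Quantized ReLU Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantization saves memory by restricting the weights of a neural network to $\lambda$ values. We determine, including the leading constant, how many such weights a ReLU network needs to approximate the unit ball of $W^{n,\infty}([0,1]^d)$ with uniform error $\epsilon$. Let $H(\epsilon)=\Theta(\epsilon^{-d/n})$ be the metric entropy of the ball. With a function-independent structure, $(1+o(1))H(\epsilon)/\log\lambda$ weights are necessary and sufficient. The network then occupies $(1+o(1))H(\epsilon)$ bits, so it is asymptotically as short as the best code of any kind. With a function-dependent structure, the answer is $(1+o(1))H(\epsilon)/\log(\lambda H(\epsilon))$. Both results hold for all $d$ and $n$, for linear and nonlinear quantization, and at the optimal order of depth. Two suitably scaled weight values already suffice at a depth independent of $\epsilon$. Earlier upper bounds were larger by logarithmic factors or by unspecified constant factors.
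\end{abstract}

\section{Introduction}
\label{sec:intro}
Networks that run on phones and embedded devices are usually stored with a few bits per weight. \citet{ding} asked what this costs in expressive power. Their main theorem concerns the unit ball $\F_{d,n}$ of $W^{n,\infty}([0,1]^d)$. It gives a single network structure that, with $\lambda$ distinct weight values, approximates every $f\in\F_{d,n}$ within $\epsilon$. The depth and the number of weights are\footnote{We write $\log$ for the binary logarithm and $\ln$ for the natural one.}
\begin{equation}
\label{eq:ding}
\cO\Big(\lambda\log^{\frac1{\lambda-1}}(1/\epsilon)+\log(1/\epsilon)\Big)
\qquad\text{and}\qquad
\cO\Big(\lambda\log^{1+\frac1{\lambda-1}}(1/\epsilon)\,\epsilon^{-d/n}\Big).
\end{equation}

No method can store the members of $\F_{d,n}$ to accuracy $\epsilon$ in fewer bits than the metric entropy $H(\epsilon)=\Theta(\epsilon^{-d/n})$. Later constructions, reviewed in Section~\ref{sec:related}, reach this order up to a constant factor. In quantization, however, a constant factor is the whole gain: passing from eight bits to two saves a factor of four. Order estimates therefore leave two questions open.
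\begin{itemize}
\item How much memory is lost by storing a function as the weights of a quantized network, compared with the best possible code?
\item Does the loss depend on the bit-width, so that some bit-width is best?
\end{itemize}

We show that, to first order, nothing is lost and the bit-width does not matter. The idea is to use almost all weights as a read-only memory, in which each weight holds its full $\log\lambda$ bits. A sub-network of negligible size reads the bits that concern the input point and decodes them. The difficulty is to find a suitable code. Rounded Taylor coefficients are easy to decode but lose a constant factor. A minimal $\epsilon$-cover loses nothing but has no visible local structure, and even the leading constant of $H(\epsilon)$ is not known explicitly in general. We construct a code that works independently on very small cubes, and we compare its length with $H(\epsilon)$ without evaluating either quantity.

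Our contributions are as follows.
\begin{itemize}
\item For function-independent structure, we replace the number of weights in \eqref{eq:ding} by $(1+o(1))H(\epsilon)/\log\lambda$. The constant $1$ is optimal (Theorem~\ref{T1}).
\item For function-dependent structure, we prove matching upper and lower bounds of $(1+o(1))H(\epsilon)/\log(\lambda H(\epsilon))$ for all $d$ and $n$ (Theorem~\ref{T2}).
\item Both sizes are attained at depth $\cO(1+\log(1/\epsilon)/\log Q)$, where $1/Q$ is the quantization step. This order is optimal. It is $\cO(1)$ for the two values $\pm1/Q$ when $Q$ is a small power of $1/\epsilon$.
\item The lower bounds persist when the $\lambda$ values are arbitrary reals chosen separately for each target, unless the product of $\lambda$ and the depth is nearly as large as $H(\epsilon)$ (Theorem~\ref{T3}).
\end{itemize}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:models} fixes the model. Sections~\ref{sec:independent} and~\ref{sec:dependent} treat the two kinds of structure. Section~\ref{sec:bitwidth} concerns the bit-width, and Section~\ref{sec:discussion} compares the bounds. The longer proofs are in the appendix.

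\section{Related Works}
\label{sec:related}
\textbf{Quantized Neural Networks:}
Besides \eqref{eq:ding}, \citet{ding} prove the bound $\cO((\log(1/\epsilon)+\log^2(1/\epsilon)/\log\lambda)\epsilon^{-d/n})$ for linear quantization. For function-dependent structure with $d=n=1$ and fixed $\lambda$, they obtain $\cO(1/\epsilon)$. Other constructions with binary or ternary weights are due to \citet{gunturk} and \citet{beknazaryan}. \citet{petersen} and \citet{elbrachter} let the bit-width grow with the accuracy and attain the entropy exponent.

The closest result on quantized networks is that of \citet{ou}. For Lipschitz functions on $[0,1]$, they identify a range of widths, depths and precisions in which fully connected networks are memory-optimal up to a constant factor, and they note that this extends to Lipschitz functions on cubes. They also trade precision for depth and show that low precision forces large depth. Our depth lower bound is an instance of that observation.

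\textbf{Complexity Bounds:}
For real weights, \citet{yarotsky17} gives $\cO(\epsilon^{-d/n}\log(1/\epsilon))$ weights, and $\cO(1/(\epsilon\log(1/\epsilon)))$ with a function-dependent structure when $d=n=1$. Very deep networks with high-precision weights can be much smaller \citep{yarotsky18}. Recently \citet{nagler} obtained error $\cO((N^2L^2\log N)^{-n/d})$ with width $\cO(N)$, depth $\cO(L)$ and bounded weights, for every smoothness. At fixed depth, rounding these weights gives $\cO(H(\epsilon))$ bits at bit-width $\cO(\log(1/\epsilon))$. Shannon--Lupanov bounds for circuits that approximate smooth functions were studied much earlier by \citet{gashkovA,gashkovB}, and the order $H/\log H$ belongs to that tradition. We do not claim the orders $H$ and $H/\log H$ as new. Our result is the leading constant, for all $d$, $n$ and bit-widths, together with the optimal depth.

\textbf{Techniques:}
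The division into a large table and a small decoder is the principle of local coding of \citet{lupanov}. We use bit extraction \citep{bmm}, the two-level directories of \citet{jacobson}, and the multiscale coding of Taylor polynomials that goes back to \citet{kt}. Lemma~\ref{L:flat} is an energy increment argument of the kind used in regularity lemmas. Lemma~\ref{L:greedy} is a form of the comparison between integral and fractional covers \citep{mceliece,lovasz}. Assigning a local entropy to each value of the top derivative is modelled on variational principles for height functions \citep{ckp}.

\section{Models and Assumptions}
\label{sec:models}
We use the network model of \citet{ding}. Hidden units apply $\sigma(x)=\max(0,x)$, the output unit is affine, and connections join consecutive layers only. The \emph{structure} specifies which connections and biases are present. Each of these counts as one \emph{weight}. The depth is the number of non-input layers. A structure is \emph{function-independent} if it serves all targets at a given accuracy, and \emph{function-dependent} if it may vary with the target. Storing $W$ weights with $\lambda$ possible values takes $W\log\lambda$ bits.

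Let $I=[0,1]^d$, and let $\F=\F_{d,n}$ consist of the $f\in W^{n,\infty}(I)$ with $\|D^\alpha f\|_\infty\le1$ for all $|\alpha|\le n$. Errors are measured in the uniform norm. We put
\[
s=d/n,\qquad T=\epsilon^{-s},\qquad \ell=\lceil\log T\rceil .
\]

The weights are taken from a codebook
\[
\Lambda=\Big\{-\frac\nu Q,\ \frac1Q,\ \frac2Q,\ \dots,\ \frac{\lambda-1}Q\Big\},
\qquad 2\le\lambda\le Q,\quad 1\le\nu\le Q,
\]
where $\lambda,\nu,Q$ are integers that may depend on $\epsilon$. Fix any constant $a_0\ge1$. We call $\Lambda$ \emph{admissible} if
\[
Q\le T^{1/10}\qquad\text{or}\qquad \nu=Q=\lambda\le T^{a_0}.
\]
The second case is the linear quantization of \citet{ding}. In their nonlinear quantization the values may be chosen freely, so the first case is available there. It includes $\{\pm\frac12\}$ and $\{\pm\frac1Q\}$. Let $P$ be the least power of two with $P\ge2T^{1/10}$. For an admissible codebook,
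\begin{equation}
\label{eq:sums}
\text{$1$ is a sum of at most $P$ positive elements of $\Lambda$, and $-1$ is a sum of at most $P$ elements of $\Lambda$,}
\end{equation}
with repetitions allowed. Indeed, in the first case $1=Q\cdot\frac1Q$, and $-1$ is the sum of $\lceil Q/\nu\rceil$ copies of $-\nu/Q$ and fewer than $\nu$ copies of $1/Q$. In the second case $1=\frac1\lambda+\frac{\lambda-1}\lambda$ and $-1\in\Lambda$.

For a set $A$ of functions, $\N(A,\zeta)$ is the least number of subsets of diameter at most $2\zeta$ that cover $A$. If the functions in such a subset share a Lipschitz constant, their pointwise \emph{midpoint} $\frac12(\sup+\inf)$ has that Lipschitz constant too. It is within $\zeta$ of each of them and vanishes where they all vanish. Thus
\[
H(\epsilon)=\log\N(\F,\epsilon)
\]
is, up to rounding, the least number of bits with which any encoder and decoder can represent $\F$ within $\epsilon$. \citet{kt} proved that $H(\zeta)\le C\zeta^{-s}$ for all $\zeta>0$ and that $H(\zeta)\ge c\zeta^{-s}$ for small $\zeta$, with $c>0$. Hence
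\[
\kappa:=\liminf_{\zeta\to0}\zeta^sH(\zeta)\in(0,\infty).
\]
For $d=n=1$ they proved $H(\epsilon)=1/\epsilon+\cO(\log(1/\epsilon))$.

Throughout, $\epsilon$ is sufficiently small. The constants $C$, and those in $\cO(\cdot)$, depend only on $d,n,a_0$ unless a subscript says otherwise. Terms $o(1)$ refer to $\epsilon\to0$ and are uniform over targets and admissible codebooks.

As an intermediate model we use \emph{mixed networks}. They have $\cO(1)$ layers and $T^{\cO(1)}$ units, and each layer is of one of two kinds.
\begin{itemize}
\item A \emph{free} layer has biases and connections from any earlier layers. These free weights are real numbers of magnitude at most $T^{\cO(1)}$. The output layer is free.
\item A \emph{quantized} layer has no biases. Its connections come from the preceding layer and have weights in $\Lambda$.
\end{itemize}
A \emph{free network} has only free layers. Signed intermediate values are carried as $\sigma(z)-\sigma(-z)$. In all our constructions, the free weights are independent of the target function.

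\section{Function-independent Structure}
\label{sec:independent}
We first build small free networks for arithmetic (Section~\ref{sec:basic}) and show how to quantize free weights (Section~\ref{sec:weights}). We then construct the memory (Section~\ref{sec:memory}) and the code that it holds (Section~\ref{sec:general}).

\subsection{Approximation of basic functions}
\label{sec:basic}
\begin{proposition}
\label{P:basic}
Fix $a\ge1$. Each of the following is computed by a free network with $\cO_a(1)$ layers and $\cO_a(P\ell)$ weights of magnitude at most $T^{\cO_a(1)}$:
(i) $\dist(z,\Z)$, for $z\in[0,T^a]$;
(ii) $\lfloor z\rfloor$ and its binary digits, for $z\in[0,T^a]$ with $z-\lfloor z\rfloor\le1-1/T$;
(iii) $xy$ with error at most $T^{-a}$, for $|x|,|y|\le T^a$.
\end{proposition}

These are base-$P$ versions of known constructions \citep{bmm,yarotsky17,petersen}. A proof is given in Appendix~\ref{A:basic}.

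\subsection{Approximation of weights}
\label{sec:weights}
Following \citet{ding}, we replace a real weight by a quantized sub-network. The replacement can be expensive, because it will be applied to only about $\sqrt T$ weights.

\begin{proposition}
\label{P:weights}
A mixed network with $S$ free and $V$ quantized weights can be approximated on $I$ within $\epsilon^2$ by a ReLU network with weights in $\Lambda$, such that
(i) the depth is $\cO(1+\log T/\log Q)$;
(ii) the number of weights is $V+\cO(SP^3\ell)$;
(iii) the structure does not depend on the values of the $V$ quantized weights.
\end{proposition}

\begin{proof}
By induction over the $\cO(1)$ layers, all unit values are at most $T^{\cO(1)}$ in magnitude, and changing each free weight by at most $\zeta\le1$ changes the output by at most $\zeta T^{\cO(1)}$. This is uniform in the quantized weights. We may therefore round every free weight to the form $a/Q^r$, with a common $r=\cO(1+\log T/\log Q)$ and integers $|a|\le T^{\cO(1)}$.

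Every connection starts at an input or a ReLU unit, so it carries a value $z\ge0$. A path whose weights are positive, except possibly the last, delivers $z$ times the product of its weights. Parallel paths add. Expanding products of the sums in \eqref{eq:sums}, we obtain two-layer blocks that multiply $z$ by $-1$, by $1/Q$, or by any integer in $[1,P]$. We also obtain a three-layer block that multiplies by $1$. Each block has $\cO(P^3)$ weights.

Write $|a|=\sum_{t<t_0}a'_tP^t$ in base $P$, with a common $t_0=\cO(1)$. For each nonzero digit, form a chain consisting of the block for $a'_t$, then $t$ blocks for $P$, then $r$ blocks for $1/Q$, then identity blocks, and finally the block for the sign of $a$. The identity blocks let us give the chain any length of at least $L_0=2(t_0+r+2)$. In parallel, these chains deliver $az/Q^r$. A bias is the case $z=1$: the weights in the first layer of each chain are installed as biases.

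Place each free layer $L_0$ layers after its predecessor, and each quantized layer directly after its predecessor. A free connection then spans between $L_0$ and $\cO(L_0)$ layers. Replace it by chains of exactly that length, at a cost of $\cO(P^3L_0)=\cO(P^3\ell)$ weights. The quantized connections stay as they are.
\end{proof}

\subsection{Storage and retrieval of bits}
\label{sec:memory}
\begin{proposition}
\label{P:memory}
Let $1\le B\le T\log T$. For every bit string $b_0,\dots,b_{B-1}$, continued by zeros, there is a mixed network that maps each integer $i\in[0,B)$ to $(b_i,\dots,b_{i+2\ell-1})$, such that
(i) there are at most $T^{1/2+o(1)}$ free weights;
(ii) there are at most $(1+o(1))B/\log\lambda+\cO(T/\ell^4)$ quantized weights;
(iii) only the values of the quantized weights depend on the string.
\end{proposition}

\begin{proof}
\emph{Layout.} We use digits in base $\mu=\lambda$. A word consists of $a=\lceil\log T/\log\mu\rceil$ digits, so $T\le\mu^a\le\mu T$. It represents an integer with $\lfloor a\log\mu\rfloor$ bits. A row consists of $\ell$ words. It has $K=a\ell\in[\ell,\ell^2]$ digits and holds
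\[
R=\ell\lfloor a\log\mu\rfloor=(1-o(1))K\log\mu=\Theta(\ell^2)
\]
bits. Put $R'=R-2\ell$ and $U=\lceil B/R'\rceil$. For $0\le r<U$, row $r$ holds the $R$ bits starting at position $rR'$. The requested bits lie in row $r=\lfloor i/R'\rfloor$, at offset $e=i-rR'$.

\emph{Selecting a row.} Let $u=\lceil\sqrt U\rceil$ and write $r=r_1u+r_2$ with $0\le r_1,r_2<u$. Proposition~\ref{P:basic}(ii) computes $r,e,r_1,r_2$. A free layer then holds the $2u$ values
\[
X_p=Q^2\sigma(1-|r_1-p|),\qquad Y_{p'}=Q^2|r_2-p'|\qquad(0\le p,p'<u).
\]
The next layer is quantized. For row $pu+p'$ it has the unit $\sigma(\frac1QX_p-\frac\nu QY_{p'})$. This unit equals $Q$ for row $r$ and $0$ for every other row. The layer has $2U$ weights.

\emph{Reading the digits.} A second quantized layer has $K$ units, each connected to all row units. If digit $t$ of a row is $c$, the weight from that row to unit $t$ is $c/Q$ when $c\ge1$ and $-\nu/Q$ when $c=0$. Unit $t$ then outputs digit $t$ of row $r$. This layer has $UK$ weights.

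\emph{Extracting the bits.} The value of a word is a linear function of its digits and is at most $T^{\cO(1)}$. So $\ell$ copies of Proposition~\ref{P:basic}(ii) give the bits $y_0,\dots,y_{R-1}$ of row $r$. Finally,
\[
b_{i+t}=\sum_{0\le e'<R'}\sigma(y_{e'+t}-|e-e'|)\qquad(0\le t<2\ell).
\]
There are $\cO(u+P\ell^2+\ell^3)$ free weights and $U(K+2)\le(1+o(1))B/\log\mu+\cO(\ell^2)$ quantized weights.
\end{proof}

A \emph{dictionary} is a finite family $(\phi_c)$ of functions on $\R^d$, indexed by nonempty bit strings $c$, none of which is a prefix of another. A \emph{tiled function} of side $N$ is a sum
\[
F(z)=\sum_{k\in\{0,\dots,N-1\}^d}\phi_{c(k)}(z-k).
\]
Its \emph{code length} is $\sum_k|c(k)|$. The individual lengths $|c(k)|$ may vary with $F$. The next proposition shows that a fixed structure essentially pays only for their sum.

\begin{proposition}
\label{P:tile}
Let $N^d\le T$, $1\le B\le T\log T$ and $0<\xi\le1$. Consider a dictionary whose longest codeword has length $o(\ell)$. Suppose that each $\phi_c$ is bounded by $T$, vanishes outside $[2/T,1-2/T]^d$, and is approximated on $I$ within $\xi$ by a free network with at most $T^{1/10+o(1)}$ weights. Then every tiled function $F$ of side $N$ and code length at most $B$ is approximated on $[0,N]^d$ within $\xi$ by a mixed network, such that
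(i) there are at most $T^{1/2+o(1)}$ free weights;
(ii) the number of quantized weights is at most
\[
(1+o(1))\frac{B+\cO(N^d\log\ell)}{\log\lambda}+\cO(T/\ell^4);
\]
(iii) only the values of the quantized weights depend on $F$.
\end{proposition}

The proof is in Appendix~\ref{A:tile}.

\subsection{Approximation of general functions}
\label{sec:general}
Let $J$ be the largest integer with $2^{Jd}\le T/\sqrt{\log T}$, and put $\eta=2^{Jn}\epsilon$. Then
\begin{equation}
\label{eq:eta}
\eta^{-s}=2^{-Jd}T=\Theta(\sqrt\ell).
\end{equation}
A cube of side $2^{-J}$ thus accounts for about $\sqrt\ell$ bits. This is much more than the $\cO(\log\ell)$ extra bits per cube in Proposition~\ref{P:tile}. It is also small enough that all possible codewords for a cube can be decoded in parallel.

For a set $\D$ of functions, a \emph{level-$j$ sum} over $\D$ is a function $2^{-jn}\sum_k\phi_k(2^jx-k)$ with $k\in\{0,\dots,2^j\}^d$ and $\phi_k\in\D$.

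\begin{proposition}
\label{P:code}
Fix $\delta\in(0,\frac14)$. For small $\epsilon$ there are a dictionary $\D_1$ and finite sets $\D_0,\D_2$ such that every $f\in\F$ satisfies
\[
\Big\|f-2^{-Jn}F(2^J\cdot)-\sum_{j=0}^JF_j-F_*\Big\|_{L^\infty(I)}\le(1+2^d\delta)\epsilon,
\]
where:
\begin{itemize}
\item[(i)] $F$ is a tiled function over $\D_1$ of side $2^J$ and code length at most $(\kappa+C\delta)T$. The codewords have length $\cO_\delta(\sqrt\ell)$. The members of $\D_1$ are $C$-Lipschitz and supported in $[\vartheta,1-\vartheta]^d$, where $\vartheta>0$ depends only on $d,n,\delta$.
\item[(ii)] $F_j$ is a level-$j$ sum over $\D_0$. The set $\D_0$ depends only on $d$ and $n$. Each member is supported in $[-1,1]^d$ and is a polynomial in finitely many continuous piecewise linear functions of single coordinates, each with finitely many pieces.
\item[(iii)] $F_*$ is a level-$J$ sum over $\D_2$. The members of $\D_2$ are $C$-Lipschitz and supported in $[-1,1]^d$, and $\log|\D_2|\le C\delta\eta^{-s}$.
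\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{A:code}. We cut small, disjointly supported pieces out of $f$, leaving a function $g$ that is piecewise polynomial on most of $I$. The pieces are encoded by $F$, and $g$ is encoded cheaply by the remaining terms. To bound the code length of $F$, we insert many tiny independent pieces of the same types into the polynomial regions of $g$. The resulting functions almost belong to $\F$, so the entropy of the pieces cannot exceed that of $\F$ by much.

Since the tiles of $F$ do not overlap, each input needs only one access to the large memory. This matters because a second access would require a second copy of the memory. Combining the propositions gives the main theorem, proved in Appendix~\ref{A:T1}.

\begin{theorem}
\label{T1}
Let $d,n\ge1$ and let $\Lambda$ be admissible. There is a function-independent structure that approximates every $f\in\F_{d,n}$ within $\epsilon$ with weights in $\Lambda$, such that
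\begin{itemize}
\item[(i)] the depth is $\cO\big(1+\log(1/\epsilon)/\log Q\big)$;
\item[(ii)] the number of weights is at most $(1+o(1))H(\epsilon)/\log\lambda$;
\item[(iii)] the weights occupy at most $(1+o(1))H(\epsilon)$ bits.
\end{itemize}
Conversely, every structure with this approximation property has at least $H(\epsilon)/\log\lambda$ weights and depth at least $\log(1/(2\epsilon))/\log Q$.
\end{theorem}

For linear quantization, $Q=\lambda$. For nonlinear quantization with $2\le\lambda\le T^{1/10}$, we may take $Q=\lfloor T^{1/10}\rfloor$, and the depth is then bounded in terms of $d$ and $n$.

\section{Function-dependent Structure}
\label{sec:dependent}
When the structure may depend on $f$, the endpoint of a connection also carries information. Only the memory has to be changed.

\subsection{Storage in the connections}
\begin{proposition}
\label{P:wiring}
If the endpoints of the quantized connections may also depend on the string, Proposition~\ref{P:memory} holds with $\log(\lambda T)$ in place of $\log\lambda$.
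\end{proposition}

\begin{proof}
Put $v=\lfloor\sqrt T/\ell^3\rfloor$ and $\mu=(\lambda-1)v^2$. Then $\mu\le T^{\cO(1)}$ and $\log\mu=(1-o(1))\log(\lambda T)$. We keep the layout, the row selection and the bit extraction, now in base $\mu$. Write a digit as $p+vp'+v^2(c-1)$, with $0\le p,p'<v$ and $1\le c<\lambda$.

The second quantized layer now has $Kv^2$ units $Z_{t,p,p'}$. If digit $t$ of a row is $(p,p',c)$, connect that row to $Z_{t,p,p'}$ with weight $c/Q$. This takes $UK$ weights. For each $t$, exactly one of these units is nonzero. Its position is the pair $(p,p')$ of the selected row, and its value is $c$.

A third quantized layer computes $S_{t,j}=\frac1Q\sum_{j'}Z_{t,j,j'}$ and $S'_{t,j'}=\frac1Q\sum_jZ_{t,j,j'}$, using $2Kv^2=\cO(T/\ell^4)$ weights. Free layers recover the digit from
\[
c=Q\sum_jS_{t,j},\qquad p=\sum_jj\min(1,QS_{t,j}),\qquad p'=\sum_{j'}j'\min(1,QS'_{t,j'}).
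\]
They use $\cO(Kv)=\cO(\sqrt T)$ weights in total.
\end{proof}

\subsection{Approximation by ReLU networks}
\begin{theorem}
\label{T2}
Let $d,n\ge1$ and let $\Lambda$ be admissible. Every $f\in\F_{d,n}$ is approximated within $\epsilon$ by a network with function-dependent structure and weights in $\Lambda$, such that
(i) the depth is $\cO(1+\log(1/\epsilon)/\log Q)$;
(ii) the number of weights is at most
\[
(1+o(1))\frac{H(\epsilon)}{\log(\lambda H(\epsilon))}.
\]
Conversely, at any depth, some $f\in\F_{d,n}$ requires $(1-o(1))H(\epsilon)/\log(\lambda H(\epsilon))$ weights. The depth lower bound of Theorem~\ref{T1} also holds in the worst case.
\end{theorem}

The proof is in Appendix~\ref{A:T2}.

\section{Optimal Bit-width}
\label{sec:bitwidth}
\citet{ding} minimize their memory bound over $\lambda$ and find an optimal bit-width between one and four for a wide range of parameters. They caution that this depends on their construction, and they ask for a tight lower bound. Theorem~\ref{T1} shows that the true minimal memory is $(1+o(1))H(\epsilon)$ at every admissible bit-width. To first order, doubling the bit-width exactly halves the number of weights in a function-independent structure. Under linear quantization, a larger bit-width also reduces the required depth.

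In practice the codebook is often learned. Its entries are then real numbers that depend on the target, and counting weight assignments no longer gives a lower bound. Even so, learning the codebook gains nothing to first order unless the network is very deep or the codebook very large.

\begin{theorem}
\label{T3}
Suppose that every $f\in\F_{d,n}$ is approximated within $\epsilon$ by a network of depth at most $L$ with at most $W$ weights. Suppose that these weights take at most $\lambda\ge2$ real values, which may depend on $f$. If $\lambda L=o(T/\log T)$, then
(i) $W\ge(1-o(1))H(\epsilon)/\log\lambda$ for function-independent structure;
(ii) $W\ge(1-o(1))H(\epsilon)/\log(\lambda H(\epsilon))$ for function-dependent structure.
\end{theorem}

The proof is in Appendix~\ref{A:T3}.

\section{Discussion}
\label{sec:discussion}
\textbf{Comparison with Earlier Upper Bounds:}
Theorem~\ref{T1} reduces the number of weights in \eqref{eq:ding} by a factor of order $\lambda\log\lambda\cdot\log^{1+1/(\lambda-1)}(1/\epsilon)$. For nonlinear quantization with $\lambda\le T^{1/10}$, it also reduces the depth to a constant. \citet{ou} measure memory redundancy by the ratio of the bits used to the minimal code length, and show that it can be kept bounded. Here it tends to $1$. For $d=n=1$ and fixed $\lambda$, the minimal numbers of weights for the two kinds of structure are explicitly
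\[
\frac{1+o(1)}{\epsilon\log\lambda}\qquad\text{and}\qquad\frac{1+o(1)}{\epsilon\log(1/\epsilon)}.
\]

\textbf{The Overhead of Quantization:}
Unquantized networks of depth $L$ need $\Omega(T/(L\log T))$ weights. This is the standard bound \citep{yarotsky17,bhlm}, and Appendix~\ref{A:T3} recovers it for both kinds of structure. At a large enough constant depth, it is attained by Theorem~\ref{T1} with $\lambda=Q=\lfloor T^{1/10}\rfloor$. At such a depth, restricting the weights to $\lambda\le T^{1/10}$ well-chosen values therefore multiplies the minimal size by $\Theta(\log(1/\epsilon)/\log\lambda)$ for function-independent structure, and by $\Theta(1)$ for function-dependent structure. At logarithmic depth, \citet{ding} bound the overhead by $\cO(\log^5(1/\epsilon))$. Our bounds there are $\cO(\log^2(1/\epsilon))$ and $\cO(\log(1/\epsilon))$, respectively.

\textbf{Limitations and Future Work:}
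Our results are asymptotic and concern the worst case over $\F_{d,n}$. The proof uses compactness and minimal covers, so it gives no rate for the $o(1)$ terms and no practical quantization algorithm. As in \citet{ding}, layers need not be fully connected, and a structure shared by all targets is not charged to the memory. We leave open the second-order term, which could still distinguish between bit-widths, and the case of learned codebooks with $\lambda L=\Omega(T/\log T)$.

\appendix
\section{Proofs}

\subsection{The proof of Proposition~\ref{P:basic}}
\label{A:basic}
A continuous piecewise linear function of one variable with $\cO(P)$ pieces needs one hidden layer and $\cO(P)$ weights.

(i) We have $\dist(z,P^r\Z)=\dist(\dist(z,P^{r+1}\Z),P^r\Z)$, and the outer function has $\cO(P)$ pieces on $[0,P^{r+1}]$. Start from an $r=\cO_a(1)$ with $P^r\ge2T^a$, for which $\dist(z,P^r\Z)=z$, and descend to $r=0$.

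(ii) For an integer $m$, the hypothesis on $z$ gives
\[
\mathbf 1[z\ge m]=\sigma(T(z-m)+1)-\sigma(T(z-m)).
\]
If $z<P^{r+1}$, the leading base-$P$ digit $\lfloor z/P^r\rfloor$ and each of its $\log P$ bits are linear combinations of $\mathbf 1[z\ge tP^r]$, $1\le t<P$. Subtract $P^r$ times this digit, which preserves the fractional part, and repeat. There are $\cO_a(1)$ rounds.

(iii) Let $e$ be the $1$-periodic function equal to $z-z^2$ on $[0,1]$, and let $e_1(z)=e(z)-P^{-2}e(Pz)$. The function $e_1$ is continuous, even and $1$-periodic. It is affine between consecutive multiples of $1/P$, since the quadratic terms cancel. Telescoping gives, for $z\in[0,1]$,
\[
\Big|z-z^2-\sum_{t<r}P^{-2t}e_1\big(\dist(P^tz,\Z)\big)\Big|\le P^{-2r}.
\]
By (i), squaring on $[0,1]$ is thus available with error any prescribed power of $1/T$. Rescale and use $4xy=|x+y|^2-|x-y|^2$. \qed

\subsection{The proof of Proposition~\ref{P:tile}}
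\label{A:tile}
Number the tiles by $\iota=\sum_ik_iN^{i-1}$ and concatenate their codewords in this order. Pad the result to length $B$. Let $p(\iota)$ be the position at which codeword $\iota$ starts. We store three strings by Proposition~\ref{P:memory}:
\begin{itemize}
\item the concatenated codewords;
\item the positions $p(0),p(\ell),p(2\ell),\dots$, using $2\ell$ bits each;
\item the differences $p(\iota)-p(\ell\lfloor\iota/\ell\rfloor)<\ell^2$, using $\lceil2\log\ell\rceil$ bits each.
\end{itemize}
The last two strings have total length $\cO(N^d\log\ell+\ell)$.

Given $z\in[0,N]^d$, the network computes $k=\lfloor z\rfloor$, $\iota$ and $\lfloor\iota/\ell\rfloor$ by Proposition~\ref{P:basic}(ii). One access to each of the last two strings gives $p(\iota)$. One access to the first gives bits $\hat b_0,\dots,\hat b_{2\ell-1}$ that begin with $c(k)$. These computations are correct if $\dist(z_i,\Z)\ge1/T$ for all $i$. Otherwise they return unspecified real numbers.

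Let $y$ be the computed value of $z-k$, clipped coordinatewise to $I$. For every codeword $c$, evaluate the approximation of $\phi_c$ at $y$, and call the result $v_c$. In all cases $|v_c|\le2T$. Using Proposition~\ref{P:basic}(i), which is correct for every $z$, compute
\[
\omega=\sum_{i=1}^d\sigma\big(2-T\dist(z_i,\Z)\big),\qquad
\omega_c=\omega+\sum_{0\le t<|c|}|\hat b_t-c_t|.
\]
The output is
\[
\sum_c\big[\sigma(v_c-2T\omega_c)-\sigma(-v_c-2T\omega_c)\big].
\]
The term for $c$ equals $v_c$ if $\omega_c=0$, vanishes if $\omega_c\ge1$, and always has magnitude at most $|v_c|$. Note also that $F(z)=0$ whenever $\omega>0$.

If $\omega\ge1$, the output is $0=F(z)$. If $\omega<1$, all the computations are correct. Since the code is prefix-free, only the term for $c=c(k)$ can then be nonzero. When $\omega=0$, it equals $v_c$, which is within $\xi$ of $F(z)$. When $0<\omega<1$, we have $\phi_c(y)=F(z)=0$, and the term has magnitude at most $|v_c|\le\xi$.

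There are $2^{o(\ell)}=T^{o(1)}$ codewords. So everything outside the three memories takes at most $T^{1/10+o(1)}$ free weights, none of which depends on $F$. The counts follow from Proposition~\ref{P:memory}. \qed

\subsection{The proof of Proposition~\ref{P:code}}
\label{A:code}
Write $\nabla^nf=(D^\alpha f)_{|\alpha|=n}$. For a cube $q=x_q+hI$ of volume $|q|=h^d$, put
\[
(S_qb)(x)=h^nb\big((x-x_q)/h\big).
\]
This rescaling preserves the size of derivatives of order $n$ and multiplies those of order $j<n$ by $h^{n-j}$. We need two lemmas.

\begin{lemma}
\label{L:flat}
For $\theta,\tau>0$ there is $m=m(d,n,\theta,\tau)$ with the following property. For every $f\in\F$ and every cube $q_0\subset I$, there is an $i\in\{0,\dots,m\}$ such that, when $q_0$ is divided into $2^{id}$ equal cubes $q$, on all but a fraction $\theta$ of them
\[
f=p_q+S_qr_q,\qquad \max_{|\gamma|<n}\|D^\gamma r_q\|_{L^\infty(I)}\le\tau .
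\]
Here $p_q$ is a polynomial of degree at most $n$ with $|D^\alpha p_q|\le1$ for $|\alpha|=n$.
\end{lemma}

\begin{proof}
Let $E_i$ denote averaging over the dyadic subcubes of $I$ of side $2^{-i}$. Consider the functions $r\in W^{n,\infty}(I)$ with $|D^\alpha r|\le2$ for $|\alpha|=n$ and $D^\gamma r(0)=0$ for $|\gamma|<n$. We claim that there is an integer $t\ge1$ such that, for these functions,
\begin{equation}
\label{eq:compact}
\|E_t\nabla^nr\|_{L^2}^2\le1/t\quad\Longrightarrow\quad\max_{|\gamma|<n}\|D^\gamma r\|_\infty\le\tau .
\end{equation}
Otherwise choose a counterexample $r_t$ for each $t$. Along a subsequence, $r_t\to r$ in $C^{n-1}(I)$ by the Arzel\`a--Ascoli theorem, and $\nabla^nr_t\to\nabla^nr$ weakly in $L^2$. For fixed $i$ and $t\ge i$, we have $\|E_i\nabla^nr_t\|_{L^2}\le\|E_t\nabla^nr_t\|_{L^2}\to0$. Hence $E_i\nabla^nr=0$ for all $i$, and so $\nabla^nr=0$. The conditions at the origin give $r=0$. This contradicts the choice of the $r_t$.

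Now put $V=\nabla^n(S_{q_0}^{-1}f)$ on $I$, so that $\|V\|_{L^2}^2\le C$. The functions $E_{(j+1)t}V-E_{jt}V$, $j\ge0$, are orthogonal, and their squared norms sum to at most $C$. So for some $j<\lceil Ct/\theta\rceil$ the squared norm is at most $\theta/t$. Take $i=jt$. By Markov's inequality, the mean of $|E_{i+t}V-E_iV|^2$ is at most $1/t$ on all but a fraction $\theta$ of the cubes of side $2^{-i}$.

On each corresponding cube $q\subset q_0$, let $p_q$ have the same derivatives of order less than $n$ as $f$ at $x_q$, and let $\nabla^np_q$ be the mean of $\nabla^nf$ over $q$. Then \eqref{eq:compact} applies to $r_q=S_q^{-1}(f-p_q)$.
\end{proof}

\begin{lemma}
\label{L:greedy}
Let $A$ be a finite nonempty set of functions and let $\pi=(1+\ln|A|)/\N(A,\zeta)$. There is a nonempty $A'\subset A$ such that every set of diameter at most $2\zeta$ contains at most $\pi|A'|$ elements of $A'$.
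\end{lemma}

\begin{proof}
We may assume $\pi<1$. If there is no such $A'$, then from every nonempty remainder of $A$ we can remove more than a fraction $\pi$ with one set of diameter at most $2\zeta$. After $\N(A,\zeta)-1$ removals, at most $|A|e^{-\pi(\N(A,\zeta)-1)}=e^{\pi-1}<1$ elements remain. This contradicts the definition of $\N(A,\zeta)$.
\end{proof}

The proof of the proposition has five steps.

\medskip\noindent\textbf{Step 1: splitting $f$.}
Let $\theta\le\delta^{1+s}$ be a negative power of two. Fix a smooth $\chi:\R^d\to[0,1]$ that is supported in $[\theta/2,1-\theta/2]^d$ and equals $1$ on $[\theta,1-\theta]^d$. For $q=x_q+hI$, let $q^\circ=x_q+h[\theta,1-\theta]^d$.

Fix a finite subset $\mathcal M$ of the cube $\{(M_\alpha)_{|\alpha|=n}:|M_\alpha|\le1\}$ that is $\delta$-dense in the maximum norm. For $M\in\mathcal M$, define
\[
\K_M=\big\{b\in W^{n,\infty}(\R^d):\ \operatorname{supp}b\subset[\tfrac\theta2,1-\tfrac\theta2]^d,\ \ \|M_\alpha+D^\alpha b\|_\infty\le1+2\delta\ \text{ for }|\alpha|=n\big\}.
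\]
The derivatives of order $n$ of any $b\in\K_M$ are bounded by $3$. Integrating along coordinate lines gives the same bound for the lower derivatives. So $\K_M\subset3\F$, and
\[
\rho(M):=\limsup_{\zeta\to0}\zeta^s\log\N(\K_M,\zeta)\le C.
\]

Let $f\in\F$. Apply Lemma~\ref{L:flat} to each dyadic cube $q_0$ of side $2^{-J}$, with $\tau$ chosen below. Let $\mathcal G$ be the family of all subcubes on which its conclusion holds. Put
\[
b_q=\chi r_q\quad(q\in\mathcal G),\qquad g=f-\sum_{q\in\mathcal G}S_qb_q .
\]
By the Leibniz rule, we can choose $\tau$, depending only on $d,n,\delta$ and $\chi$, so that
\[
|D^\gamma b_q|\le\delta\quad(|\gamma|<n),\qquad |D^\alpha b_q-\chi D^\alpha r_q|\le\delta\quad(|\alpha|=n).
\]
On $q$ and for $|\alpha|=n$, both $D^\alpha g$ and $D^\alpha p_q+D^\alpha S_qb_q$ are then within $\delta$ of a convex combination of $D^\alpha f$ and $D^\alpha p_q$. Both are therefore bounded by $1+\delta$. Choose $M_q\in\mathcal M$ within $\delta$ of $\nabla^np_q$. We obtain
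\begin{equation}
\label{eq:split}
g\in(1+\delta)\F,\qquad g=p_q\ \text{ on }q^\circ,\qquad b_q\in\K_{M_q}.
\end{equation}

\medskip\noindent\textbf{Step 2: the entropy of the pieces.}
We prove that
\begin{equation}
\label{eq:key}
\sum_{q\in\mathcal G}|q^\circ|\,\rho(M_q)\le(1+3\delta)^s\kappa .
\end{equation}
In this step $\epsilon$, $g$ and the finite family $\mathcal G$ are fixed.

For each $q$ take $\zeta_q\in(0,\frac12)$ and put $\zeta'_q=\zeta_q-\zeta_q^2$. Choose a finite $\zeta_q^2$-dense subset $A_q\subset\K_{M_q}$ with $\log|A_q|\le C\zeta_q^{-2s}$. Enlarging the sets of a cover of $A_q$ by $\zeta_q^2$ shows that $\N(A_q,\zeta'_q)\ge\N(\K_{M_q},\zeta_q)$. Lemma~\ref{L:greedy}, applied at radius $\zeta'_q$, gives a subset $A'_q$ and a number $\pi_q$ with
\begin{equation}
\label{eq:pi}
\log(1/\pi_q)\ge\log\N(\K_{M_q},\zeta_q)-C\log(1/\zeta_q).
\end{equation}

Let $\epsilon'>0$ be small, and define $h_q$ by $h_q^n\zeta'_q=\epsilon'$. Pack $q^\circ$ with a maximal grid of cubes $q'$ of side $h_q$. Their number $n_q$ satisfies
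\[
(\epsilon')^sn_q\to|q^\circ|(\zeta'_q)^s\qquad\text{as }\epsilon'\to0 .
\]
Consider all functions
\[
g+\sum_{q\in\mathcal G}\ \sum_{q'\subset q^\circ}S_{q'}a_{q'},\qquad a_{q'}\in A'_q .
\]
On $q'$, a derivative of order $n$ of such a function is $D^\alpha p_q+D^\alpha S_{q'}a_{q'}$. It is bounded by $1+3\delta$, by the definition of $\K_{M_q}$ and the choice of $M_q$. The lower derivatives are bounded by $1+\delta+3h_q$. Outside the cubes $q'$ the function equals $g$. Hence, for small $\epsilon'$, all these functions lie in $(1+3\delta)\F$.

Take a set of these functions of diameter at most $2\epsilon'$. For each $q'\subset q^\circ$, the choices $a_{q'}$ that occur in it form a set of diameter at most $2\epsilon'h_q^{-n}=2\zeta'_q$. They make up at most a fraction $\pi_q$ of $A'_q$. The set therefore contains at most a fraction $\prod_q\pi_q^{n_q}$ of all the functions. It follows that
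\[
H\big(\epsilon'/(1+3\delta)\big)\ge\sum_qn_q\log(1/\pi_q).
\]
Multiply by $(\epsilon')^s$ and take the lower limit as $\epsilon'\to0$. This gives
\[
(1+3\delta)^s\kappa\ge\sum_q|q^\circ|(\zeta'_q)^s\log(1/\pi_q).
\]
Finally, let each $\zeta_q$ tend to $0$ along a sequence that attains the upper limit $\rho(M_q)$. By \eqref{eq:pi}, we obtain \eqref{eq:key}.

\medskip\noindent\textbf{Step 3: encoding the pieces.}
For each $M\in\mathcal M$ and $0\le i\le m$, fix a minimal cover of $\K_M$ by subsets of diameter at most $2\cdot2^{in}\eta$. The codeword of a cube $q_0$ of side $2^{-J}$ has two parts.
\begin{itemize}
\item A header of fixed length $\cO_\delta(1)$ records $i$, the subcubes $q$ of $q_0$ that belong to $\mathcal G$, and their $M_q$.
\item For each such $q$, a field of $\lceil\log\N(\K_{M_q},2^{in}\eta)\rceil$ bits names a set of the cover that contains $b_q$.
\end{itemize}
The header determines the length, so the code is prefix-free.

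Let $\hat b_q$ be the midpoint of the named set. The function attached to the codeword is $S_{q_0}^{-1}\sum_qS_q\hat b_q$, the sum being over the recorded subcubes. It depends only on the codeword. It is $C$-Lipschitz and supported in $[\vartheta,1-\vartheta]^d$, with $\vartheta=2^{-m-1}\theta$. This defines $\D_1$ and $F$. The cubes $q$ do not overlap, and $2^{-(J+i)n}2^{in}\eta=\epsilon$. Hence
\begin{equation}
\label{eq:mainerr}
\Big\|\sum_{q\in\mathcal G}S_qb_q-2^{-Jn}F(2^J\cdot)\Big\|_\infty\le\epsilon .
\end{equation}

By \eqref{eq:eta}, $(2^{in}\eta)^{-s}=|q|T$. Every codeword therefore has length at most $C\eta^{-s}+\cO_\delta(1)=\cO_\delta(\sqrt\ell)$. Moreover, $2^{mn}\eta\to0$ and $\mathcal M$ is finite. So for $\epsilon$ below a threshold independent of $f$, the field for $q$ has at most $(\rho(M_q)+\delta)|q|T+1$ bits. By \eqref{eq:key} and $|q^\circ|=(1-2\theta)^d|q|$, the code length is at most
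\[
\big((1-2\theta)^{-d}(1+3\delta)^s\kappa+\delta\big)T+\cO_\delta(2^{Jd})\le(\kappa+C\delta)T .
\]
This proves (i).

\medskip\noindent\textbf{Step 4: the coarse part of $g$.}
Put
\begin{equation}
\label{eq:psi}
\varphi(t)=\frac{\int_0^tu^n(1-u)^n\,du}{\int_0^1u^n(1-u)^n\,du},\qquad
\psi(y)=\prod_{i=1}^d\varphi\big(\sigma(1-|y_i|)\big).
\end{equation}
The function $\psi$ is nonnegative, of class $C^n$, supported in $[-1,1]^d$, and polynomial on each unit lattice cube. Its integer translates sum to $1$, because $\varphi(t)+\varphi(1-t)=1$.

For $k\in\{0,\dots,2^j\}^d$, let $G_{j,k}(y)=2^{jn}g(2^{-j}(y+k))$. Let $p_{j,k}$ be its Taylor polynomial of degree $n-1$ at $0$, with the coefficients rounded to the nearest integers. Since $g\in2\F$, Taylor's theorem gives
\begin{equation}
\label{eq:taylor}
|D^\alpha(G_{j,k}-p_{j,k})|\le C\quad\text{on }[-2,2]^d\cap(2^jI-k),\qquad|\alpha|\le n .
\end{equation}
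Define $g_j(x)=2^{-jn}\sum_k(\psi\,p_{j,k})(2^jx-k)$. Put $F_0=g_0$ and $F_j=g_j-g_{j-1}$ for $j\ge1$.

The polynomials $p_{0,k}$ have bounded integer coefficients, so they range over a finite set. For $j\ge1$, write $y=2^jx-k$ and $e=k-2k'$. Using the partitions of unity at both levels, we have on $I$
\[
F_j(x)=2^{-jn}\sum_k\psi(y)\sum_{k'}\psi\Big(\frac{y+e}2\Big)\Big[p_{j,k}(y)-2^np_{j-1,k'}\Big(\frac{y+e}2\Big)\Big].
\]
Only terms with $\|e\|_\infty\le2$ contribute. Each bracket is a polynomial in $y$ of degree less than $n$ with integer coefficients. Since $G_{j,k}(y)=2^nG_{j-1,k'}((y+e)/2)$, \eqref{eq:taylor} bounds it by $C$ on $[-1,1]^d\cap(2^jI-k)$. This set contains a unit cube with a vertex at $0$, so the coefficients are bounded by $C$. The $k$-th summand, as a function of $y$, thus ranges over a finite set that depends only on $d$ and $n$. This proves (ii).

\medskip\noindent\textbf{Step 5: the remainder of $g$.}
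On $I$ we have
\[
g-g_J=2^{-Jn}\sum_kw_k(2^J\cdot-k),\qquad w_k=\psi\cdot(G_{J,k}-p_{J,k}).
\]
If $k_i\in\{0,2^J\}$, extend $w_k$ evenly in $y_i$. Extend it by zero outside $[-1,1]^d$. By \eqref{eq:taylor}, $w_k$ is $C$-Lipschitz on $\R^d$, and its derivatives of order at most $n$ are bounded by $C$ inside each unit lattice cube.

Divide $[-1,1]^d$ into cells of side $h=2^{-m}\theta$. There are $\cO_\delta(1)$ cells. In the variable $y$, each $q^\circ$ that meets $[-1,1]^d$ is a union of cells, and so are its reflections. By \eqref{eq:split} and Lemma~\ref{L:flat}, $w_k$ is a polynomial of degree at most $C$ on every cell, apart from exceptional cells of total volume at most $2^d(1+2d)\theta$.

We cover the set of all $w_k$, for all $k$ and $f$, by sets of diameter at most $2\delta\eta$, working cell by cell.
\begin{itemize}
\item Naming the exceptional cells takes $\cO_\delta(1)$ bits.
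\item A bounded polynomial of degree at most $C$ on a cell takes $\cO_\delta(\log(1/\eta))$ bits.
\item On an exceptional cell $q'$, $w_k$ is a bounded Taylor polynomial plus a member of $S_{q'}(C\F)$. This takes $Ch^d(\delta\eta)^{-s}+\cO_\delta(\log(1/\eta))$ bits.
\end{itemize}
Since $\theta\le\delta^{1+s}$ and $\eta\to0$, the total for small $\epsilon$ is at most
\[
C\theta(\delta\eta)^{-s}+\cO_\delta(\log(1/\eta))\le C\delta\eta^{-s}.
\]
Let $\D_2$ consist of the midpoints of the covering sets, and obtain $F_*$ by replacing each $w_k$ with its midpoint. This proves (iii). At most $2^d$ terms are nonzero at any point, so $\|g-g_J-F_*\|_\infty\le2^d\delta\epsilon$. Together with \eqref{eq:mainerr} and $g_J=\sum_{j\le J}F_j$, this gives the stated error. \qed

\subsection{The proof of Theorem~\ref{T1}}
\label{A:T1}
Fix $\delta\in(0,\frac14)$ and apply Proposition~\ref{P:code}. Until $\delta$ is sent to $0$, the $o(1)$ terms and the threshold on $\epsilon$ may depend on $\delta$.

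\emph{Reduction to tiled functions.} In a level-$j$ sum, write $k=4k'+e$ with $e\in\{0,1,2,3\}^d$. For fixed $e$, put $z=(2^jx-e+6)/4$, where scalars are added coordinatewise. Then
\[
\phi_k(2^jx-k)=\tilde\phi_k(z-k'-1),\qquad\text{where }\tilde\phi(y)=\phi(4y-2).
\]
The functions $\tilde\phi$ are supported in $[\frac14,\frac34]^d$, and $z\in[0,2^j+2]^d$ for $x\in I$. Fill the unused tiles with the zero function and use codewords of equal length. A level-$j$ sum then becomes $2^{-jn}$ times a sum of $4^d$ tiled functions of side $2^j+2$, each composed with an affine map.

Together with $F$, we have $\cO(\ell)$ tiled functions. They have $\cO(2^{Jd})=\cO(T/\sqrt\ell)$ tiles in total. Each has a code length bound independent of $f$. These bounds total $(\kappa+C\delta)T$ for $F$, $\cO(2^{Jd})$ for all the $F_j$, and $C2^{Jd}(\delta\eta^{-s}+1)$ for $F_*$. By \eqref{eq:eta}, their sum is at most $(\kappa+C\delta)T$.

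\emph{Evaluation of the dictionaries.} By Proposition~\ref{P:basic}(iii), $\psi$ and the members of $\D_0$ are computed with error any fixed power of $1/T$ by free networks with $\cO(P\ell)$ weights. For $\D_0$ we take $\xi=\epsilon^2$.

A $C$-Lipschitz function $\phi$ is within $\delta\eta/2$ on $I$ of
\[
\sum_{l\in\{0,\dots,R\}^d}\phi(l/R)\,\psi(Ry-l),\qquad R=\lceil C'/(\delta\eta)\rceil=T^{o(1)},
\]
with $\psi$ from \eqref{eq:psi}. Compute each translate of $\psi$ within $1/T$. So for $\D_1$ and $\D_2$ we may take $\xi=\delta\eta$, with $T^{1/10+o(1)}$ weights. The other hypotheses of Proposition~\ref{P:tile} hold for small $\epsilon$.

\emph{The network.} The networks of Proposition~\ref{P:tile} can be given the same sequence of free and quantized layers, by inserting empty free layers where needed. Run them in parallel and add their outputs with the factors $2^{-jn}$. The number of layers, and the exponents bounding the size and the free weights, do not depend on $\delta$. There are at most $T^{1/2+o(1)}$ free weights.

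Now apply Proposition~\ref{P:weights}. We obtain a function-independent structure with the depth stated in (i). Since $2^{-Jn}\eta=\epsilon$, its error is at most $(1+C\delta)\epsilon+\cO(\epsilon^2)$. The number of weights is at most
\[
(1+o(1))\frac{(\kappa+C\delta)T+\cO(T\log\ell/\sqrt\ell)}{\log\lambda}+\cO(T/\ell^3)+T^{4/5+o(1)} .
\]
Because $\log\lambda=\cO(\ell)$, this is at most $(\kappa+C\delta+o(1))T/\log\lambda$.

Carry out the construction with $\epsilon/(1+C'\delta)$ in place of $\epsilon$. The codebook remains admissible, the error becomes at most $\epsilon$, and the bound keeps its form. Letting $\delta\to0$ sufficiently slowly as $\epsilon\to0$, we get a number of weights $W$ with
\begin{equation}
\label{eq:final}
W\log\lambda\le(\kappa+o(1))T\le(1+o(1))H(\epsilon).
\end{equation}
The second inequality holds because $\kappa$ is the lower limit of $H(\epsilon)/T$ and is positive. This proves (i)--(iii).

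\emph{The converse.} A fixed structure with $W$ weights realizes at most $\lambda^W$ functions, and the $\epsilon$-balls around them cover $\F$. Hence $W\log\lambda\ge H(\epsilon)$. A network of depth at most $L$ with weights in $Q^{-1}\Z$ takes a value in $Q^{-L}\Z$ at $x=0$. To approximate the constant function $Q^{-L}/2\in\F$, it needs $Q^{-L}\le2\epsilon$. \qed

\subsection{The proof of Theorem~\ref{T2}}
\label{A:T2}
Use Proposition~\ref{P:wiring} in place of Proposition~\ref{P:memory} in Appendices~\ref{A:tile} and~\ref{A:T1}. Every denominator $\log\lambda$ becomes $\log(\lambda T)$, which is again $\cO(\ell)$. Since $\log(\lambda T)=\log(\lambda H(\epsilon))+\cO(1)$, this gives (i) and (ii). The proof of the depth lower bound is unchanged.

For the lower bound on the size, consider networks with at most $W$ weights. After repeatedly deleting hidden units without outgoing connections, at most $W+1$ non-input units remain. List them in the order of their layers. For each unit, list its incoming weights and then a separator. The pattern of weights and separators is a binary string of length at most $2W+1$. Each weight has $\lambda$ possible values and at most $W+d+1$ possible sources, counting the bias as a source. So the number of realized functions is at most
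\begin{equation}
\label{eq:count}
2^{2W+2}\big(\lambda(W+d+1)\big)^W .
\end{equation}
We may assume $1\le W\le H(\epsilon)$. If these functions approximate all of $\F$ within $\epsilon$, taking logarithms gives $H(\epsilon)\le W(\log(\lambda H(\epsilon))+\cO(1))$. \qed

\subsection{The proof of Theorem~\ref{T3}}
\label{A:T3}
We use Warren's bound in the form given by \citet{gj}: any $m\ge\lambda$ real polynomials of degree at most $L$ in $\lambda$ variables attain at most $(8eLm/\lambda)^\lambda$ sign vectors in $\{-,0,+\}^m$. We apply it layer by layer, as in \citet{bmm}.

We may assume $W\le H(\epsilon)$, so that $W,L,\lambda=\cO(T)$. A \emph{template} is a structure, reduced as in Appendix~\ref{A:T2}, with a label in $\{1,\dots,\lambda\}$ on each weight. A template and a vector in $\R^\lambda$ determine a network. For function-independent structure there are at most $\lambda^W$ templates. For function-dependent structure, \eqref{eq:count} bounds the number of templates that define different families of functions.

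Fix a template and a grid $X\subset I$ of mesh $\epsilon^2$, so $|X|=T^{\cO(1)}$. Partition $\R^\lambda$ successively by the signs of the pre-activations of each hidden layer at all points of $X$. Once the signs in the earlier layers are fixed, these pre-activations are polynomials of degree at most $L$ in the $\lambda$ values. So each part splits into at most $T^{\cO(\lambda)}$ parts. At the output layer, split in the same way by comparing the outputs on $X$ with all multiples of $\epsilon^2$ in $[-2,2]$. There are at most $T^{\cO(\lambda L)}$ final parts.

Suppose two targets are approximated with the same template and with vectors in the same part. They differ by at most $2\epsilon+\epsilon^2$ on $X$. Since both are $C$-Lipschitz, they differ by at most $2\epsilon+2C\epsilon^2$ on $I$. Therefore
\begin{equation}
\label{eq:warren}
(\kappa-o(1))T\le H(\epsilon+C\epsilon^2)\le\log(\text{number of templates})+\cO(\lambda L\log T).
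\end{equation}
The last term is $o(T)$ by hypothesis. For the codebook $\{\pm\frac12\}$, \eqref{eq:final} and the converse part of Theorem~\ref{T1} give $H(\epsilon)\le(\kappa+o(1))T$. So the logarithm of the number of templates is at least $(1-o(1))H(\epsilon)$. The two counts of templates now give (i) and (ii). \qed

\medskip
For unquantized networks with $WL\le T$, give every weight its own label, so that $\lambda=W$. There are $T^{\cO(W)}$ templates, and \eqref{eq:warren} becomes $(\kappa-o(1))T\le\cO(WL\log T)$. This is the bound $W=\Omega(T/(L\log T))$ used in Section~\ref{sec:discussion}.

\end{document}
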